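# SENSITIVITY OF OPTIMAL SOLUTIONS AND SHADOW UTILITIES IN STOCHASTIC DOMINANCE CONSTRAINED MODELS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex two-stage models in which a bounded outcome is chosen scenario by scenario at a strictly convex cost. The outcome must dominate a benchmark in order $k\ge2$ on a compact interval of thresholds. We assume a Slater condition, a second order condition in the first-stage variable, and a smooth, locally positive density of the marginal cost. The set of active thresholds is arbitrary, and strict complementarity is not required. For every $k\ne4$, with no smoothness of the benchmark, we prove that the first-stage solution, the distribution of the optimal outcome, and the shadow utility are Hadamard directionally differentiable with respect to the underlying distributions. For $k=4$ the same holds under an additional smoothness condition, and it can fail without it. The derivative solves an explicit convex problem, whose value is the second order term of the optimal value. Under a Donsker condition, we obtain functional limit theorems for empirical solutions and shadow utilities, and a second order limit theorem for empirical optimal values.

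**Key words.** higher order stochastic dominance, shadow utility, directional differentiability, second order epi-derivative, empirical approximation

**AMS subject classifications.** Primary, 90C31; Secondary, 90C15, 49J52, 60F17

## 1. Introduction.

This paper is concerned with the optimization model

$$\min\big\{\mathbb E\,c(x,X,\xi):\ x\in D,\ X\in J\text{ a.s.},\ F^{(k)}_X(\eta)\le F^{(k)}_Y(\eta)\ \ \forall\eta\in I\big\}.\tag{1.1}$$

Here $k\ge2$, $D\subset\mathbb R^m$ is a nonempty polytope, $I=[a,b]$, $J=[\alpha,\beta]$ with $\alpha<a<b\le\beta$, and

$$F_X^{(k)}(\eta)=\frac{\mathbb E(\eta-X)_+^{k-1}}{(k-1)!}.$$

The decision consists of a first-stage vector $x$ and an outcome $X$, which is a measurable function of the random vector $\xi$. The last constraint says that $X$ dominates the benchmark $Y$ in order $k$ at all thresholds in $I$.

The cost $c(x,t,\xi)$ is measurable in $\xi$. On a fixed open convex neighborhood of $D\times J$, it is convex and twice continuously differentiable in $(x,t)$, and strictly convex in $t$. On that neighborhood, $c$ and its first two derivatives are bounded in norm by a function $K(\xi)$. We call the distributions of $\xi$ and $Y$ *admissible* if

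$$\mathbb E K(\xi)<\infty,\qquad \mathbb E|Y|^{k-1}<\infty,\qquad \mathbb P(Y<a)>0.$$

The last inequality makes $X\equiv\beta$ a Slater point. Our aim is to describe how the solution of (1.1) and its Lagrange multiplier respond when the distributions are perturbed or sampled.

Dominance constrained optimization was introduced by Dentcheva and Ruszczyński [7, 8], who showed that the multiplier is a utility function. Stability with respect to the distributions was studied in [5] for order one and in [13] for order two. Dentcheva and Römisch [6] treated all orders $k\ge2$ on a compact interval of thresholds. They named the multiplier the *shadow utility* and used it for first order sensitivity and a limit theorem for optimal values. For solutions they gave a continuity estimate in terms of a growth function. Derivatives and limit laws of solutions and of the shadow utility are not addressed there. For the convex order, Ruan [18] has recently obtained a central limit theorem for Wasserstein projections, together with convergence of the dual potentials.

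Derivatives of solutions depend on the curvature of the constraint, and hence on the way in which $F_X^{(k)}$ touches $F_Y^{(k)}$. In (1.1) the contact set can be any closed subset of $I$. The usual second order theory of semi-infinite programs and of higher order state constraints requires a finite or otherwise nondegenerate contact structure [1, 2]. The polyhedricity method of Mignot [14] and Haraux [11] needs no such structure, but it applies only to $k=2$. The cone of nonnegative functions is not polyhedric in Sobolev spaces of higher order; see [16] for $W^{2,2}$.

We assume that the marginal cost has a smooth distribution whose density is positive along the shadow marginal utility, and that the Lagrangian has a positive definite Hessian in $x$. These are conditions (A1) and (A2) below. We then prove the following for arbitrary contact sets.

- The solution and the shadow utility are upper Lipschitz continuous in the data (Theorem 3.2).
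- If $k\ne4$, they are Hadamard directionally differentiable for every admissible benchmark, and the optimal value has a second order expansion. For $k=4$ this holds if, for instance, $Y$ and the optimal outcome have continuous densities on $I$ (Theorem 5.1).
- For $k=4$, differentiability can fail for a benchmark with a bounded density on $I$ (Proposition 5.2). Thus four is the only exceptional order.
- When the differentiability theorem applies and Donsker and moment conditions hold, empirical solutions and shadow utilities obey a functional limit theorem with rate $\sqrt n$ (Theorem 6.1).

The main step is Theorem 4.1. It computes the second order epi-derivative of the cone of nonnegative functions in $W^{k-1,2}(I)$. Only isolated points of the support of the multiplier create curvature, and only through contacts of order two or four. The principle that such epi-derivatives yield derivatives of solutions is due to Rockafellar [17] and Do [10]; see also [3]. We give a direct argument for our model.

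Recourse is essential for these results. Model (1.1) replaces the hard coupling $X\le G(x,\xi)$ of the split-variable formulation in [6, 8] by a cost, as in the transport relaxation of Dentcheva and Yi [9]. We make no claim about the hard coupling or about $I=\mathbb R$.

We write $s_\pm=\max\{0,\pm s\}$ and $s_+^0=\mathbf 1\{s>0\}$. The norm of $L_2(J)$ is $\|\cdot\|_2$. The normal and tangent cones of $D$ are $N_D$ and $T_D$, and $\partial u$ is the superdifferential of a concave function $u$.

Section 2 contains optimality conditions and the distance used for the data. Section 3 establishes stability. The curvature is computed in section 4 and is used for sensitivity in section 5. Section 6 treats empirical approximations, and the appendix contains the counterexample for $k=4$.

## 2. Shadow utilities and a distance of the data.

Put $r=k-1$ and $\mathcal W=W^{r,2}(I)$. Define $T:L_2(J)\to\mathcal W$ by

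$$(Tf)(\eta)=\int_J\frac{(\eta-t)_+^{r-1}}{(r-1)!}f(t)\,dt .$$

If $X$ has values in $J$ and distribution function $F_X$, then $F_X^{(k)}=TF_X$ on $I$.

We have $(Tf)^{(r)}=f$ on $I$. The values $(Tf)^{(j)}(a)$, $j<r$, are $r$ linearly independent moments of $f$ on $[\alpha,a]$. Hence $T$ is onto, and $T^*$ is an isomorphism of $\mathcal W^*$ onto

$$V=(\ker T)^\perp=\{\psi\in L_2(J):\ \psi\text{ is a polynomial of degree}<r\text{ on }[\alpha,a),\ \psi=0\text{ on }(b,\beta]\}.$$

A finite measure $\mu\ge0$ on $I$ defines a nondecreasing concave utility and its right derivative,

$$u_\mu(t)=-\int_I\frac{(\eta-t)_+^r}{r!}\,\mu(d\eta),\qquad \varphi_\mu(t)=\int_I\frac{(\eta-t)_+^{r-1}}{(r-1)!}\,\mu(d\eta).$$

On $J$ we have $\varphi_\mu=T^*\mu$ and $u_\mu(t)=-\int_t^\beta\varphi_\mu$. Thus $L_2$ estimates for $\varphi_\mu$ give uniform estimates for $u_\mu$.

Let $c_t$ denote the marginal cost $\partial c/\partial t$. The *data* of an admissible pair of distributions is $\theta=(y,g,\Gamma,\Theta)$, where

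$$y=F_Y^{(k)}\in\mathcal W,\qquad g(x)=\mathbb E\nabla_xc(x,\beta,\xi),$$

$$\Gamma(x,t,z)=\mathbb P\big(c_t(x,t,\xi)\ge z\big),\qquad \Theta(x,t,z)=\mathbb E\big[\nabla_xc_t(x,t,\xi)\,\mathbf 1\{c_t(x,t,\xi)\ge z\}\big].$$

We use the norm

$$\|\theta\|=\|y\|_{\mathcal W}+\|g\|_\infty+\|\Gamma\|_\infty+\|\Theta\|_\infty,$$

with suprema over $x\in D$, $t\in J$, and $z\ge0$. In terms of the Rachev metrics of [6], $\|y-\tilde y\|_{\mathcal W}$ is at most a constant times $\mathbb D_{1,2}(Y,\tilde Y)+\mathbb D_{k,\infty}(Y,\tilde Y)$.

For $x\in D$ and $\mu\ge0$, let $X_{x,\mu}(\xi)$ be the unique minimizer of $c(x,\cdot,\xi)-u_\mu$ on $J$. By strict convexity,

$$\mathbf 1\{X_{x,\mu}(\xi)\le t\}=\mathbf 1\{c_t(x,t,\xi)\ge\varphi_\mu(t)\}\qquad(t\in J,\ t\ne X_{x,\mu}(\xi)).\tag{2.1}$$

Consequently the distribution function of $X_{x,\mu}$ (almost everywhere on $J$), the slack of the dominance constraint, and the gradient $\mathbb E\nabla_xc(x,X_{x,\mu},\xi)$ are, respectively,

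$$\begin{aligned}F_\theta(x,\mu)&=\Gamma(x,\cdot,\varphi_\mu(\cdot)),\\ H_\theta(x,\mu)&=y-TF_\theta(x,\mu),\\ p_\theta(x,\mu)&=g(x)-\int_J\Theta(x,t,\varphi_\mu(t))\,dt.\end{aligned}\tag{2.2}$$

We also use the reduced Lagrangian

$$\ell(x,\mu)=\mathbb E\min_{t\in J}\,[c(x,t,\xi)-u_\mu(t)]+\mathbb E u_\mu(Y),$$

which is convex in $x$.

**PROPOSITION 2.1.** *For admissible distributions, problem* (1.1) *has a solution. A pair $(x,X)$ with $x\in D$ is optimal if and only if $X=X_{x,\mu}$ a.s. for a measure $\mu\ge0$ such that*

$$-p_\theta(x,\mu)\in N_D(x),\qquad H_\theta(x,\mu)\ge0,\qquad\langle\mu,H_\theta(x,\mu)\rangle=0.\tag{2.3}$$

*The optimal value is then $\ell(x,\mu)$. Moreover, along any line segment $(x_s,\mu_s)$, $0\le s\le1$, with $x_s\in D$ and $\mu_s\ge0$,*

$$\ell(x_1,\mu_1)-\ell(x_0,\mu_0)=\int_0^1\big[p_\theta(x_s,\mu_s)\cdot(x_1-x_0)-\langle\mu_1-\mu_0,H_\theta(x_s,\mu_s)\rangle\big]\,ds.\tag{2.4}$$

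*Proof.* The feasible set is nonempty, closed, bounded, and convex in $\mathbb R^m\times L_2(P_\xi)$. The objective is convex and continuous, so a solution exists.

As in [6, 7], the Slater condition in $\mathcal C(I)$ shows that a feasible pair is optimal exactly when, for some $\mu\ge0$, it satisfies complementary slackness and minimizes

$$\mathbb E[c(x,X,\xi)-u_\mu(X)]+\mathbb Eu_\mu(Y)$$

over $x\in D$ and $X\in J$. Since $c$ is convex and differentiable and $u_\mu$ does not involve $x$, joint minimality is equivalent to minimality in $x$ and in $X$ separately. This gives (2.3) and the formula for the value.

The minimizer in the definition of $\ell$ is unique. Hence (2.4) follows from Danskin's theorem and dominated convergence. ∎

We call a solution $(x,\mu)$ of (2.3) an *optimal pair* for $\theta$, and $u_\mu$ a *shadow utility*.

## 3. Stability results.

Fix admissible distributions with data $\theta$ and an optimal pair $(\bar x,\mu)$. Write

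$$u=u_\mu,\qquad \varphi=\varphi_\mu,\qquad \bar X=X_{\bar x,\mu},$$

and let $F$, $H$, $p$ be the values of (2.2) at $(\bar x,\mu)$. Put

$$\Lambda(x,t,z)=\mathbb E\big(c_t(x,t,\xi)-z\big)_+ .$$

The following assumptions concern only these reference distributions. Perturbed distributions may be discrete.

**(A1)** For $x$ near $D$, $t\in J$, and $z\in\mathbb R$, the derivatives of $\Lambda$ in $(x,z)$ up to order two exist and are continuous in $(x,t,z)$.

Under (A1), $\Lambda_{zz}(x,t,\cdot)$ is the density of $c_t(x,t,\xi)$. Moreover, $\Gamma=-\Lambda_z$, $\Theta=\nabla_x\Lambda$, and, by (2.1),

$$\ell(x,\mu)=\mathbb Ec(x,\beta,\xi)-\int_J\Lambda(x,t,\varphi(t))\,dt-\langle\mu,y\rangle .$$

We set

$$A=\nabla_x^2\ell(\bar x,\mu),\qquad w(t)=\Lambda_{zz}(\bar x,t,\varphi(t)),\qquad\gamma(t)=\nabla_x\Gamma(\bar x,t,\varphi(t)).$$

**(A2)** The matrix $A$ is positive definite, and $\Lambda_{zz}(\bar x,t,z)>0$ for all $t\in I$ and $z\in\partial u(t)$.

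In the following two examples, both assumptions hold for every admissible benchmark.

1. Let $c=f(x)+\frac\varrho2(t-x\cdot\xi)^2$, where $\varrho>0$, $f$ is smooth and strongly convex, $D$ is the unit simplex, and $\xi$ is a nondegenerate Gaussian vector. The model penalizes the squared distance of a portfolio return from the acceptable outcomes.
2. Let there be no first stage and $c=\xi t-U(t)$. Here $\xi$ is a lognormal state price density, and $U$ is smooth and strictly concave with $U'>0$. The model chooses a payoff in a complete market.

**LEMMA 3.1.** *Assume* (A1) *and* (A2). *Then $(\bar x,\mu)$ is the only optimal pair for $\theta$. If admissible data $\theta_n$ converge to $\theta$ and $(x_n,\mu_n)$ are optimal pairs for $\theta_n$, then $x_n\to\bar x$ and $\mu_n\to\mu$ weakly.*

*Proof.* The graph of $\partial u$ is closed and locally bounded. By (A2) there are $a'\in(\alpha,a)$ and $w_0>0$ such that

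$$\Lambda_{zz}(\bar x,t,z)\ge2w_0\qquad(t\in[a',b],\ z\in\partial u(t)).\tag{3.1}$$

The norm of $L_2(a',b)$ is equivalent to $\|\cdot\|_2$ on $V$.

Let $(\tilde x,\tilde\mu)$ be an optimal pair. Every solution of (1.1) minimizes the Lagrangian associated with $\mu$. Hence $\tilde x$ minimizes $\ell(\cdot,\mu)$ on $D$, and positive definiteness of $A$ gives $\tilde x=\bar x$. It follows that $X_{\tilde x,\tilde\mu}=\bar X$ a.s., and therefore

$$\Gamma(\bar x,t,\varphi_{\tilde\mu}(t))=\Gamma(\bar x,t,\varphi(t))\quad\text{a.e.}$$

Since $\Gamma$ is monotone in $z$, (3.1) gives $\varphi_{\tilde\mu}=\varphi$ a.e. on $[a',b]$. Thus $\tilde\mu=\mu$.

Put $\varphi_n=\varphi_{\mu_n}$. Complementary slackness and Markov's inequality $z\Gamma(x,t,z)\le\mathbb EK(\xi)$ yield

$$\langle\mu_n,y_n\rangle=\int_J\varphi_n(t)\,\Gamma_n(x_n,t,\varphi_n(t))\,dt\le(\beta-\alpha)\,\mathbb EK(\xi)+C\|\theta_n-\theta\|\,\mu_n(I).$$

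For large $n$ we have $y_n\ge y(a)/2>0$ on $I$, so the masses $\mu_n(I)$ are bounded.

Along any subsequence on which $(x_n,\mu_n)$ converges, $\varphi_n$ converges boundedly a.e. By (2.2) and (A1), the gradients converge and the slacks converge uniformly. The limit satisfies (2.3), so it equals $(\bar x,\mu)$. ∎

We record a linearization. Let $x_n\to\bar x$ in $D$ and let $\mu_n\ge0$ converge weakly to $\mu$. Put $\Delta x=x_n-\bar x$ and $\Delta\varphi=\varphi_{\mu_n}-\varphi$. Integrating derivatives along the segment from $(\bar x,\mu)$ to $(x_n,\mu_n)$ gives

$$\begin{aligned}p_\theta(x_n,\mu_n)-p&=A_n\Delta x+\int_J\gamma_n\,\Delta\varphi\,dt,\\ F_\theta(x_n,\mu_n)-F&=\gamma_n\cdot\Delta x-w_n\,\Delta\varphi .\end{aligned}\tag{3.2}$$

Here $A_n$, $\gamma_n$, $w_n$ are the averages of $\nabla^2_x\ell$, $-\nabla_x\Lambda_z$, $\Lambda_{zz}$ over the segment. The same $\gamma_n$ occurs in both lines because mixed derivatives commute. We have $A_n\to A$ and $w_n\ge0$, while $\gamma_n\to\gamma$ and $w_n\to w$ boundedly a.e.

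The concave utilities along the segment converge locally uniformly to $u$. Hence all cluster points of the graphs of their derivatives lie in the graph of $\partial u$. By (3.1),

$$w_n\ge w_0\quad\text{on }[a',b]\text{ for large }n.\tag{3.3}$$

**THEOREM 3.2.** *Assume* (A1) *and* (A2). *There are $L,\delta>0$ such that every optimal pair $(\tilde x,\tilde\mu)$ for admissible data $\tilde\theta$ with $\|\tilde\theta-\theta\|<\delta$ satisfies*

$$|\tilde x-\bar x|+\|\varphi_{\tilde\mu}-\varphi\|_2+\|F_{\tilde\theta}(\tilde x,\tilde\mu)-F\|_2\le L\|\tilde\theta-\theta\|.$$

*Proof.* Let $\theta_n\to\theta$, with optimal pairs $(x_n,\mu_n)$, gradients $p_n$, and slacks $H_n$. Lemma 3.1 allows us to use (3.2), so

$$\begin{aligned}p_n-p&=\varepsilon_{1n}+A_n\Delta x+\int_J\gamma_n\Delta\varphi\,dt,\\ H_n-H&=\varepsilon_{2n}+T(w_n\Delta\varphi-\gamma_n\cdot\Delta x).\end{aligned}\tag{3.4}$$

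Here $\varepsilon_{1n}=(p_{\theta_n}-p_\theta)(x_n,\mu_n)$ and $\varepsilon_{2n}=(H_{\theta_n}-H_\theta)(x_n,\mu_n)$ have norms at most $C\|\theta_n-\theta\|$.

Conditions (2.3) imply

$$(p_n-p)\cdot\Delta x\le0,\qquad\langle\mu_n-\mu,H_n-H\rangle\le0.$$

We add these inequalities and use $T^*(\mu_n-\mu)=\Delta\varphi$. The terms containing $\gamma_n$ cancel, and we obtain

$$\Delta x\cdot A_n\Delta x+\int_Jw_n(\Delta\varphi)^2dt\le C\|\theta_n-\theta\|\,\big(|\Delta x|+\|\Delta\varphi\|_2\big).$$

By (A2) and (3.3), this bounds $|\Delta x|+\|\Delta\varphi\|_2$ for large $n$. The bound for the distribution functions follows from (3.2). The constants do not depend on the sequence, which proves the theorem. ∎

## 4. Curvature of the dominance constraint.

In this section $H\in\mathcal W$ is any nonnegative function, and $\mu\ge0$ is any finite measure with $\langle\mu,H\rangle=0$. Put

$$Z=\{t\in I:H(t)=0\},\qquad S=\operatorname{supp}\mu\subset Z,$$

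and let $S^\circ$ be the set of isolated points of $S$. For $\tau>0$ and $h\in\mathcal W$, define the second order difference quotient

$$Q_\tau(h)=\begin{cases}\tau^{-1}\langle\mu,h\rangle&\text{if }H+\tau h\ge0\text{ on }I,\\+\infty&\text{otherwise.}\end{cases}$$

We set $H=+\infty$ outside $I$ and impose the following condition at every $t\in S^\circ$. It is void for $r=1$.

**(R)** If $r\ge2$, the limits $\kappa_\pm=\lim_{s\downarrow0}s^{-2}H(t\pm s)$ exist in $[0,\infty]$. If $r\ge3$ and $\kappa_+=\kappa_-=0$, we call $t$ *flat* and require that the limits $\lambda_\pm=\lim_{s\downarrow0}s^{-4}H(t\pm s)$ exist and are finite.

At a flat point, put

$$\sigma=\sup_{s_1,s_2>0}\ s_1s_2\Big(1-\frac{\lambda_+s_1^3+\lambda_-s_2^3}{s_1+s_2}\Big)\in(0,\infty].\tag{4.1}$$

If $\lambda_+=\lambda_-=\lambda$, then $\sigma=1/(4\lambda)$.

For $r=1$ let $q_t=0$. For $r\ge2$ let

$$q_t(h)=\frac{(h'(t)_-)^2}{4\kappa_+}+\frac{(h'(t)_+)^2}{4\kappa_-}+\begin{cases}\frac14\,\sigma\,(h''(t)_-)^2&\text{if }t\text{ is flat},\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

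We use the conventions $0/0=0$, $\infty\cdot0=0$, $s/\infty=0$, and $s/0=\infty$ for $s>0$. Finally, define

$$Q(h)=\begin{cases}\displaystyle\sum_{t\in S^\circ}\mu(\{t\})\,q_t(h)&\text{if }h\ge0\text{ on }Z\text{ and }h=0\text{ on }S,\\+\infty&\text{otherwise.}\end{cases}\tag{4.3}$$

This functional is nonnegative, convex, and lower semicontinuous on $\mathcal W$.

Terms of the type (4.2) originate in Kawasaki's envelope effect [12]; see also [4]. Those works concern second order tangent sets in a fixed direction. Here the direction must be allowed to vary in $\mathcal W$, and the result depends on $r$.

**THEOREM 4.1.** *Assume* (R) *and let $\tau_n\downarrow0$. Then $Q_{\tau_n}$ converges to $Q$ in the sense of Mosco:*

(i) *if $h_n\rightharpoonup h$ in $\mathcal W$, then $\liminf Q_{\tau_n}(h_n)\ge Q(h)$;*

(ii) *for every $h\in\mathcal W$ there are $h_n\to h$ in $\mathcal W$ with $\limsup Q_{\tau_n}(h_n)\le Q(h)$.*

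*Proof of* (i). Passing to a subsequence, we may assume that $Q_{\tau_n}(h_n)$ is bounded. The embedding $\mathcal W\subset\mathcal C^{r-1}(I)$ is compact, so $h_n\to h$ in $\mathcal C^{r-1}(I)$. We have $h_n\ge0$ on $Z$ and $\langle\mu,h_n\rangle\to0$. Hence $h\ge0$ on $Z$ and $h=0$ on $S$. By Fatou's lemma, it remains to show that

$$\liminf\tau_n^{-1}h_n(t)\ge q_t(h)\qquad(t\in S^\circ).\tag{4.4}$$

Let $r\ge2$. Take $s>0$ and a sign for which $\kappa_\pm<\infty$. Evaluating $H+\tau_nh_n\ge0$ at $t\pm\tau_ns$ and dividing by $\tau_n^2$ gives

$$\liminf\tau_n^{-1}h_n(t)\ge\mp h'(t)s-\kappa_\pm s^2 .$$

The left side is also nonnegative. Maximizing over $s$ and the sign yields the first two terms of (4.2), of which at most one is nonzero. This proves (4.4) unless $t$ is flat and $h'(t)=0$.

In that case we may assume $B=-h''(t)/2>0$. Average $H+\tau_nh_n\ge0$ over the points $t+s_1\sqrt{\tau_n}$ and $t-s_2\sqrt{\tau_n}$, with weights $s_2/(s_1+s_2)$ and $s_1/(s_1+s_2)$. The linear term in the Taylor expansion of $h_n$ cancels, and $h_n\to h$ in $\mathcal C^2(I)$. We obtain

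$$\liminf\tau_n^{-1}h_n(t)\ge s_1s_2\Big(B-\frac{\lambda_+s_1^3+\lambda_-s_2^3}{s_1+s_2}\Big).\tag{4.5}$$

By scaling, the supremum of the right side is $\sigma B^2$. This proves (4.4).

*Proof of* (ii). Let $Q^+(h)$ be the infimum of $\limsup Q_{\tau_n}(h_n)$ over all sequences $h_n\to h$. A diagonal argument shows that the infimum is attained and that $Q^+$ is lower semicontinuous. We must prove $Q^+(h)\le Q(h)$ when $Q(h)<\infty$. In doing so, we may replace $h$ by arbitrarily close functions at which $Q$ is at most arbitrarily little larger.

*Step* 1: *reduction to finitely many points.* Let

$$E=\{t\in S:h(t)=\dots=h^{(r-1)}(t)=0\}.$$

This set is closed. By Rolle's theorem it contains every accumulation point of $S$. It equals $S$ if $r=1$. If $r=2$, it contains every point of $S^\circ$ with $\kappa_+=\kappa_-=0$.

Suppose $E\ne\emptyset$. For $0<\delta\le1$ choose a smooth function $0\le\chi_\delta\le1$ which vanishes where $\operatorname{dist}(\cdot,E)\le\delta$, equals one where $\operatorname{dist}(\cdot,E)\ge3\delta$, and satisfies $|\chi_\delta^{(j)}|\le C\delta^{-j}$ for $j\le r$.

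Up to a countable set, $N_\delta=\{t\in I:0<\operatorname{dist}(t,E)<3\delta\}$ is a disjoint union of intervals of length at most $3\delta$, each with an endpoint in $E$. Integrating from these endpoints gives

$$\|h^{(j)}\|_{L_2(N_\delta)}\le(3\delta)^{r-j}\|h^{(r)}\|_{L_2(N_\delta)}\qquad(j\le r).$$

Also, $h^{(r)}=0$ a.e. on $E$. Leibniz's rule therefore yields

$$\|h-\chi_\delta h\|_{\mathcal W}\le C\|h^{(r)}\|_{L_2(N_\delta)}\to0\qquad(\delta\downarrow0).$$

The function $\chi_\delta h$ is nonnegative on $Z$ and vanishes on $S$. For $t\in S^\circ$ we have $h(t)=0$, and also $h'(t)=0$ if $t$ is flat. Hence $q_t(\chi_\delta h)=\chi_\delta(t)^2q_t(h)$, and $Q(\chi_\delta h)\le Q(h)$.

We may thus assume that there are finitely many points $t_1,\dots,t_N\in S^\circ$ such that $h=0$ on an open neighborhood $U_0$ of the rest of $S$. Each $t_i$ is flat or has $\kappa_++\kappa_->0$, and $N=0$ if $r=1$. Shrink $U_0$ so that its closure contains no $t_i$. Choose smooth functions $0\le\chi_i\le1$ which equal one near $t_i$ and whose supports are disjoint from each other and from $U_0$.

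*Step* 2: *strict inequalities at degenerate points.* Suppose that $\kappa_+=0<\kappa_-$ at $t_i$. Then $h'(t_i)\ge0$. Take the support of $\chi_i$ so small that $H>0$ on its part to the left of $t_i$, and add $\varepsilon(t-t_i)\chi_i(t)$ to $h$. We proceed symmetrically if $\kappa_-=0<\kappa_+$.

If $t_i$ is flat with $\sigma=\infty$, then $h'(t_i)=0\le h''(t_i)$. In this case we add $\varepsilon(t-t_i)^2\chi_i(t)$.

These changes preserve the constraints in (4.3), and they change $Q(h)$ by $o(1)$ as $\varepsilon\downarrow0$. We may therefore assume that $h\ge0$ near every flat $t_i$ with $\sigma=\infty$. We may also assume that $h\ge0$ near every nonflat $t_i$ on a side where $\kappa_\pm=0$.

*Step* 3: *local corrections.* Fix $\varepsilon>0$. We construct open neighborhoods $U_i\subset\{\chi_i=1\}$ of $t_i$, independent of $n$, and affine functions $l_{in}\to0$ such that

$$H+\tau_n(h+l_{in})\ge0\ \text{ on }U_i\cap I,\qquad l_{in}(t_i)\le\tau_n\big(q_{t_i}(h)+\varepsilon\big).\tag{4.6}$$

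Let $t_i$ be nonflat with $\kappa_+>0$. For $0<\kappa<\kappa_+$ and $B>h'(t_i)_-$, we have, for all small $s\ge0$ with $t_i+s\in I$,

$$(H+\tau_nh)(t_i+s)\ge\kappa s^2-\tau_nBs\ge-\tau_n^2B^2/(4\kappa).$$

We can choose $\kappa$ and $B$ with $B^2/(4\kappa)\le q_{t_i}(h)+\varepsilon$. The left side of $t_i$ is analogous, and a side with $\kappa_\pm=0$ needs no correction by Step 2. Thus the constant $l_{in}=\tau_n(q_{t_i}(h)+\varepsilon)$ satisfies (4.6).

At a flat point with $\sigma=\infty$, take $l_{in}=0$.

Let $t_i$ be flat with $\sigma<\infty$. Choose $0<\delta<1$ and $B>0$ such that

$$(1-\delta)B>\tfrac12h''(t_i)_-,\qquad\sigma B^2\le q_{t_i}(h)+\varepsilon .$$

Put $\pi(s)=\lambda_{\operatorname{sign}s}\,s^4-Bs^2+\sigma B^2$. The supremum of the right side of (4.5) is $\sigma B^2$, which says that

$$-\pi(s_1)/s_1\le\pi(-s_2)/s_2\qquad(s_1,s_2>0).$$

A number $\omega$ between the supremum of the left side and the infimum of the right side satisfies $\pi(s)+\omega s\ge0$ for all $s$. Define

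$$l_{in}(t_i+s)=(1-\delta)\big(\omega\sqrt{\tau_n}\,s+\tau_n\sigma B^2\big).$$

For small $|s|$ we have $H(t_i+s)\ge(1-\delta)\lambda_{\operatorname{sign}s}s^4$ and $h(t_i+s)\ge-(1-\delta)Bs^2$. With $\zeta=s/\sqrt{\tau_n}$, it follows that

$$\big(H+\tau_n(h+l_{in})\big)(t_i+s)\ge(1-\delta)\tau_n^2\big(\pi(\zeta)+\omega\zeta\big)\ge0 .$$

This proves (4.6).

*Step* 4: *the rest of the contact set.* Put $U=U_0\cup\dots\cup U_N$. Choose a smooth $\rho\ge0$ which vanishes on $S$, is positive on $I\setminus U$, and has $\|\rho\|_{\mathcal W}\le\varepsilon$. Set

$$h_n=h+\rho+\sum_{i=1}^N\chi_il_{in}.$$

Then $h_n\to h+\rho$, and $H+\tau_nh_n\ge0$ on $U\cap I$.

On the compact set $I\setminus U$, the function $h+\rho$ is positive wherever $H$ vanishes. Hence $H+\tau_nh_n\ge0$ there as well for large $n$. Finally, $h_n$ vanishes on $S\setminus\{t_1,\dots,t_N\}$, so (4.6) gives

$$Q^+(h+\rho)\le Q(h)+\varepsilon\mu(I).$$

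Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 5. Sensitivity of solutions and shadow utilities.

We return to the slack $H$ and the multiplier $\mu$ of section 3. One more assumption is needed, and only for one order.

**(A3)** If $k=4$, the function $F_Y-F_{\bar X}$ has finite one-sided derivatives at every isolated point of $\operatorname{supp}\mu$ in $(a,b)$.

Let us verify (R). We have $H^{(r)}=F_Y-F$ a.e. on $I$. For $r\ge2$ the function $F$ is continuous, and $F_Y$ has one-sided limits because it is monotone. Thus $H$ has one-sided Taylor expansions of order $r$, and the limits $\kappa_\pm$ exist.

A flat point lies in $(a,b)$. At such a point $H$ has one-sided expansions of order four whose terms up to order three agree. This is automatic for $r\ge4$, and it follows from (A3) for $r=3$. Since $H\ge0$, the cubic term vanishes, so the limits $\lambda_\pm$ exist and are finite. Hence (R) holds.

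Let $\dot\theta=(\dot y,\dot g,\dot\Gamma,\dot\Theta)$ be a direction of finite norm whose last three components are continuous. Put

$$e_0=\dot\Gamma(\bar x,\cdot,\varphi(\cdot)),\qquad e_1=\dot g(\bar x)-\int_J\dot\Theta(\bar x,t,\varphi(t))\,dt,\qquad e_2=\dot y-Te_0,\tag{5.1}$$

and let $\mathcal K=\{d\in T_D(\bar x):p\cdot d=0\}$. Consider the auxiliary problem

$$\min_{d\in\mathcal K,\ \psi\in V}\ \Phi(d,\psi):=e_1\cdot d+\frac12\,d\cdot Ad+\frac12\int_Jw\psi^2dt+Q\big(e_2+T(w\psi-\gamma\cdot d)\big).\tag{5.2}$$

By (3.1) and the Lax–Milgram lemma, $\psi\mapsto T(w\psi)$ maps $V$ onto $\mathcal W$. Thus $\Phi$ is proper. It is also lower semicontinuous and strongly convex, so (5.2) has a unique solution. The following is our main result.

**THEOREM 5.1.** *Let $k\ge2$ and assume* (A1)–(A3). *Let $\tau_n\downarrow0$, and let $\theta_n$ be admissible data such that $(\theta_n-\theta)/\tau_n\to\dot\theta$, with $\dot\theta$ as above. Let $(x_n,\mu_n)$ be any optimal pairs for $\theta_n$, and let $(d,\psi)$ solve* (5.2). *Then, in $\mathbb R^m$ and $L_2(J)$,*

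$$\frac{x_n-\bar x}{\tau_n}\to d,\qquad\frac{\varphi_{\mu_n}-\varphi}{\tau_n}\to\psi,\qquad\frac{F_{\theta_n}(x_n,\mu_n)-F}{\tau_n}\to e_0+\gamma\cdot d-w\psi.\tag{5.3}$$

*The optimal values $v_n$ and the reduced Lagrangians $\ell_n$ of the perturbed problems satisfy*

$$v_n=\ell_n(\bar x,\mu)+\tau_n^2\,\Phi(d,\psi)+o(\tau_n^2).\tag{5.4}$$

The term $\ell_n(\bar x,\mu)$ is linear in the perturbed distributions. It contains the optimal value and the first order term given by the shadow utility.

*Proof.* Write $p_n$ and $H_n$ for the gradient and the slack at $(x_n,\mu_n)$, and put

$$d_n=\frac{x_n-\bar x}{\tau_n},\quad\nu_n=\frac{\mu_n-\mu}{\tau_n},\quad\psi_n=T^*\nu_n,\quad z_n=\frac{p_n-p}{\tau_n},\quad h_n=\frac{H_n-H}{\tau_n}.$$

By Theorem 3.2, every subsequence has a further subsequence along which $d_n\to d$ and $\nu_n\rightharpoonup\nu$ in $\mathcal W^*$, for some $d$ and $\nu$. Put $\psi=T^*\nu$. We show that $(d,\psi)$ solves (5.2) and that (5.3) and (5.4) hold along this subsequence. Uniqueness then gives the theorem.

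By Lemma 3.1, the continuity of $\dot\theta$, and dominated convergence, the terms in (3.4) satisfy $\varepsilon_{1n}/\tau_n\to e_1$ and $\varepsilon_{2n}/\tau_n\to e_2$ in norm. Likewise, $(F_{\theta_n}-F_\theta)(x_n,\mu_n)/\tau_n\to e_0$ in $L_2(J)$. Therefore

$$z_n\to z:=e_1+Ad+\int_J\gamma\psi\,dt,\qquad h_n\rightharpoonup h:=e_2+T(w\psi-\gamma\cdot d),$$

and

$$\langle\nu_n,h_n\rangle-\int_Jw_n\psi_n^2\,dt\ \to\ \langle\nu,h\rangle-\int_Jw\psi^2dt.\tag{5.5}$$

*The first stage.* Since $D$ is a polytope, every $\tilde d\in\mathcal K$ satisfies $\bar x+\tau_n\tilde d\in D$ for large $n$. Conditions (2.3) give

$$0\le\tau_n^{-1}p\cdot d_n\le z_n\cdot(\tilde d-d_n).$$

Taking $\tilde d=0$ shows that $d\in\mathcal K$. Passing to the limit, and then taking $\tilde d=d$, yields

$$z\cdot(\tilde d-d)\ge0\quad(\tilde d\in\mathcal K),\qquad\tau_n^{-1}p\cdot d_n\to0.\tag{5.6}$$

*The dominance constraint.* If $H+\tau_n\tilde h\ge0$, then $\langle\mu_n,H+\tau_n\tilde h-H_n\rangle\ge0$. Dividing by $\tau_n^2$, we find

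$$Q_{\tau_n}(h_n)+\langle\nu_n,h_n\rangle\le Q_{\tau_n}(\tilde h)+\langle\nu_n,\tilde h\rangle\qquad(\tilde h\in\mathcal W).$$

On the right side, insert a sequence converging to $\tilde h$ as in Theorem 4.1(ii). This gives

$$\limsup\big[Q_{\tau_n}(h_n)+\langle\nu_n,h_n\rangle\big]\le Q(\tilde h)+\langle\nu,\tilde h\rangle.\tag{5.7}$$

Theorem 4.1(i) and the weak convergence $\sqrt{w_n}\,\psi_n\rightharpoonup\sqrt w\,\psi$ imply

$$\liminf Q_{\tau_n}(h_n)\ge Q(h),\qquad\liminf\int_Jw_n\psi_n^2\,dt\ge\int_Jw\psi^2dt.\tag{5.8}$$

From (5.5), (5.7), and (5.8) we obtain

$$Q(h)+\langle\nu,h\rangle\le Q(\tilde h)+\langle\nu,\tilde h\rangle\qquad(\tilde h\in\mathcal W).\tag{5.9}$$

In particular, $Q(h)<\infty$. Taking $\tilde h=h$ in (5.7) now shows that both sequences in (5.8) converge to their lower bounds. Hence $\sqrt{w_n}\,\psi_n\to\sqrt w\,\psi$ in norm. By (3.3), $\psi_n\to\psi$ in $V$, and so $\nu_n\to\nu$ in $\mathcal W^*$. The third limit in (5.3) follows from (3.2).

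For $(\tilde d,\tilde\psi)\in\mathcal K\times V$, inequality (5.9) gives

$$\Phi(\tilde d,\tilde\psi)-\Phi(d,\psi)\ge z\cdot(\tilde d-d)+\frac12(\tilde d-d)\cdot A(\tilde d-d)+\frac12\int_Jw(\tilde\psi-\psi)^2dt .$$

The right side is nonnegative by (5.6). Thus $(d,\psi)$ solves (5.2).

*The optimal value.* Apply (2.4) for the $n$th problem to the segment from $(\bar x,\mu)$ to $(x_n,\mu_n)$. By (3.2), the gradient and the slack at parameter $s$ are

$$p+\tau_n\big(e_1+s(z-e_1)\big)+o(\tau_n),\qquad H+\tau_n\big(e_2+s(h-e_2)\big)+o(\tau_n).$$

The remainders are $O(\tau_n)$ uniformly in $s$. Complementary slackness gives

$$-\tau_n^{-1}\langle\nu_n,H\rangle=Q_{\tau_n}(h_n)+\langle\nu_n,h_n\rangle\to Q(h)+\langle\nu,h\rangle .$$

Together with (5.6), this shows that

$$\frac{v_n-\ell_n(\bar x,\mu)}{\tau_n^2}\to Q(h)+e_1\cdot d+\frac12(z-e_1)\cdot d+\frac12\langle\nu,h-e_2\rangle .$$

The terms containing $\gamma$ cancel, and the limit equals $\Phi(d,\psi)$. ∎

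Assumption (A3) cannot be omitted.

**PROPOSITION 5.2.** *For $k=4$ there is a model satisfying* (A1) *and* (A2)*, in which $F_Y$ is Lipschitz continuous on $I$, with the following property. Along some line segment of benchmark distributions starting at $P_Y$, neither the shadow marginal utility nor the distribution function of the optimal outcome has a one-sided derivative at $P_Y$ in $L_2(J)$.*

The proof is given in the appendix.

The derivative in Theorem 5.1 is linear in $\dot\theta$ if $\mathcal K$ is a subspace, $Z=S$, and, for $k\ge3$, every point of $S^\circ$ is nonflat with $\kappa_+=\kappa_-$. Indeed, $Q$ is then a quadratic form on a subspace.

For $k\ge4$, the equality $Z=S$ alone does not make $Q$ quadratic. If $0\in(a,b)$, $H(t)=\lambda t^4$ with $\lambda>0$, and $\mu=\delta_0$, then

$$Q(h)=\frac{(h''(0)_-)^2}{16\lambda}\qquad\text{on }\{h:h(0)=h'(0)=0\}.$$

This one-sided term reflects the splitting of one knot of the shadow utility into two knots, at a distance of order $\sqrt\tau$.

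## 6. Empirical approximations.

Let $(\xi_i,Y_i)$, $i\in\mathbb N$, be independent copies of $(\xi,Y)$. The components $\xi$ and $Y$ may be dependent. The empirical version of (1.1) is

$$\begin{aligned}\min\ &\frac1n\sum_{i=1}^nc(x,X_i,\xi_i)\\ \text{s.t. }&\sum_{i=1}^n(\eta-X_i)_+^{k-1}\le\sum_{i=1}^n(\eta-Y_i)_+^{k-1}\quad\forall\eta\in I,\\ &x\in D,\quad X_1,\dots,X_n\in J.\end{aligned}\tag{6.1}$$

Its data $\theta_n$ is admissible as soon as some $Y_i<a$, which has probability tending to one. Select an optimal pair $(x_n,\mu_n)$ as a function of $\theta_n$. Let $F_n$ be the empirical distribution function of the corresponding outcomes, and let $v_n$ be the optimal value.

Let $\mathcal G$ be the class of functions of $\xi$ whose expectations are the components of $g$, $\Gamma$, and $\Theta$. Suppose, as in both examples of section 3, that $c$ is a finite sum of products of a function of $(x,t)$ and a function of $\xi$. Then $\mathcal G$ is a VC-subgraph class. If $\mathbb EK(\xi)^2<\infty$, it is a Donsker class [19, sections 2.5 and 2.6]. Convergence in distribution is understood as in [19].

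**THEOREM 6.1.** *Let $k\ge2$ and assume* (A1)–(A3). *Suppose that $\mathcal G$ is $P_\xi$-Donsker, $\mathbb EK(\xi)^2<\infty$, and $\mathbb E|Y|^{2k-2}<\infty$. Let $(e_0,e_1,e_2)$ be a centered Gaussian element of $L_2(J)\times\mathbb R^m\times\mathcal W$ with the same covariance as*

$$\Big(\mathbf 1\{\bar X\le\cdot\},\ \ \nabla_xc(\bar x,\bar X,\xi),\ \ \frac{(\cdot-Y)_+^{k-1}-(\cdot-\bar X)_+^{k-1}}{(k-1)!}\Big),\tag{6.2}$$

*and let $(d,\psi)$ be the corresponding solution of* (5.2). *Then*

$$\sqrt n\,\big(x_n-\bar x,\ \varphi_{\mu_n}-\varphi,\ F_n-F\big)\xrightarrow{d}\big(d,\ \psi,\ e_0+\gamma\cdot d-w\psi\big)$$

*in $\mathbb R^m\times L_2(J)\times L_2(J)$. In particular, $\sqrt n(u_{\mu_n}-u)\xrightarrow{d}-\int_\cdot^\beta\psi$ in $\mathcal C(J)$. Jointly with these limits,*

$$n\Big(v_n-\frac1n\sum_{i=1}^n\big[c(\bar x,\bar X(\xi_i),\xi_i)-u(\bar X(\xi_i))+u(Y_i)\big]\Big)\xrightarrow{d}\Phi(d,\psi).\tag{6.3}$$

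*Proof.* The random element $(\cdot-Y)_+^{k-1}$ of the Hilbert space $\mathcal W$ has a finite second moment, so it satisfies the central limit theorem. Together with the Donsker property, this shows that $\sqrt n(\theta_n-\theta)$ converges in distribution to a tight Gaussian element $\dot\theta$.

By (A1), $c_t(x,t,\xi)$ has no atoms. Hence the members of $\mathcal G$ depend continuously on $(x,t,z)$ in $L_2(P_\xi)$, and $\dot g$, $\dot\Gamma$, $\dot\Theta$ are a.s. continuous.

By (2.1), the continuous linear map (5.1) sends $\sqrt n(\theta_n-\theta)$ to the centered and normalized sum of $n$ independent copies of (6.2). Thus it sends $\dot\theta$ to $(e_0,e_1,e_2)$.

The average in (6.3) is $\ell_n(\bar x,\mu)$. By (2.4), the difference $v_n-\ell_n(\bar x,\mu)$ is a function of $\theta_n$. All the quantities in the theorem are therefore of the form $\Psi_n(\sqrt n(\theta_n-\theta))$ for deterministic maps $\Psi_n$.

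Theorem 5.1, with $\tau_n=n^{-1/2}$, shows that $\Psi_n(\dot\theta_n)$ converges to the stated limit whenever $\dot\theta_n$ lies in the domain of $\Psi_n$ and converges to a continuous direction. The same holds along subsequences. This is the hypothesis of the extended continuous mapping theorem [19, Theorem 1.11.1], which gives the result. ∎

The limit is explicit on any interval contained in $\operatorname{supp}\mu$. There the argument of $Q$ in (5.2) vanishes, and differentiating it $k-1$ times gives

$$\psi=\frac{\mathbb B_{\bar X}-\mathbb B_Y+\gamma\cdot d}{w}.$$

Here $\mathbb B_{\bar X}=e_0$ and $\mathbb B_Y$ are the Gaussian limits of the empirical distribution functions of $\bar X$ and $Y$.

Under the linearity conditions at the end of section 5, the limit $(d,\psi)$ is Gaussian. In general it is a positively homogeneous function of a Gaussian element. Subsampling [15], suggested in [6] for optimal values, therefore also applies to the coordinates of $x_n$ and to $\sup_J|u_{\mu_n}-u|$, at continuity points of their limit distributions.

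## Appendix.

*Proof of Proposition* 5.2. Let $r=3$, $J=[-\frac14,\frac14]$, $I=[-\frac18,\frac18]$, and $D=\{0\}$. Let

$$c=\tfrac12x^2+\tfrac12(t-\xi)^2$$

with $\xi$ standard normal. Take $\mu=\delta_0$, so that $\varphi(t)=(t_-)^2/2$. On $(\alpha,\beta)$, the outcome $\bar X=X_{0,\mu}$ has distribution function $\mathbb P(\xi\le t-\varphi(t))$. Its density there is bounded above and bounded away from zero.

Let $\chi$ be a smooth function with compact support in $(\alpha,\beta)$ and $\chi=1$ on $I$. Define

$$H(t)=\varepsilon\chi(t)\,t^4\vartheta(t),\qquad\vartheta(t)=2+\sin\log\log(1/|t|),\qquad H(0)=0.$$

Since $|\vartheta^{(j)}(t)|\le C|t|^{-j}$ on $J\setminus\{0\}$ for $j\le4$, the function $H'''$ is Lipschitz continuous with constant $O(\varepsilon)$. Fix $\varepsilon>0$ so small that $F_Y=F_{\bar X}+H'''$ is a distribution function with density bounded away from zero on $(\alpha,\beta)$.

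Then $F_Y^{(4)}-F_{\bar X}^{(4)}=H$, so $(0,\mu)$ is an optimal pair. Conditions (A1) and (A2) hold, and $w>0$ on $J$.

*Two families of complementary pairs.* For $j\in\{1,2\}$ and small $\tau>0$, let $\pm t_{j\tau}$ maximize $j\tau t^2-H(t)$ on $I$, with maximal value $M_{j\tau}=O(\tau^2)$. Put

$$H_{j\tau}=H-j\tau t^2+M_{j\tau},\qquad\mu_{j\tau}=\tfrac12(\delta_{t_{j\tau}}+\delta_{-t_{j\tau}}).$$

Then $H_{j\tau}\ge0$ on $I$ and $\langle\mu_{j\tau},H_{j\tau}\rangle=0$. Moreover, $(H_{j\tau}-H)/\tau\to h_j:=-jt^2$ in $\mathcal W$.

With $t=s\sqrt\tau$, the maximized function is $\tau^2\big(js^2-\varepsilon s^4\vartheta(s\sqrt\tau)\big)$. Since $1\le\vartheta\le3$, its positive maximizers $s$ stay in a compact subset of $(0,\infty)$. On that set, $\vartheta(s\sqrt\tau)-\vartheta(\sqrt\tau)\to0$ uniformly. Hence $t_{j\tau}^2/\tau\to j/(2\varepsilon\lambda)$ along any sequence on which $\vartheta(\sqrt\tau)=\lambda$.

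We use such a sequence with $\lambda=1$ for $j=1$, and one with $\lambda=3$ for $j=2$. Second derivatives of functions in the unit ball of $\mathcal W$ are equicontinuous. Along these sequences, therefore, $(\mu_{j\tau}-\mu)/\tau\to\nu_j$ in $\mathcal W^*$, where

$$\langle\nu_1,h\rangle=\frac{h''(0)}{4\varepsilon},\qquad\langle\nu_2,h\rangle=\frac{h''(0)}{6\varepsilon}.$$

*The perturbation.* Put

$$\psi_1=T^*\nu_1=\frac{\mathbf 1\{t<0\}}{4\varepsilon},\qquad e=h_1-T(w\psi_1),$$

and use the same formula to define $e$ on $J$. The function $(\chi e)'''$ is Lipschitz continuous on each side of zero and jumps upward at zero. Thus, for small $\tau\ge0$, the functions $F_Y+\tau(\chi e)'''$ define a line segment of admissible distributions. Their data are $y+\tau e$, with $g$, $\Gamma$, $\Theta$ unchanged. Let $\mu_\tau$ and $H_\tau$ be corresponding multipliers and slacks.

Suppose that $(\varphi_{\mu_\tau}-\varphi)/\tau\to\psi=T^*\nu$ in $L_2(J)$ as $\tau\downarrow0$. By (3.2), $(H_\tau-H)/\tau\to h=e+T(w\psi)$. Complementarity gives

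$$\langle\mu_\tau-\mu_{j\tau},H_\tau-H_{j\tau}\rangle\le0.$$

Dividing by $\tau^2$ and passing to the limit along the two sequences, we obtain

$$\langle\nu-\nu_j,h-h_j\rangle\le0\qquad(j=1,2).$$

For $j=1$, the left side is $\int_Jw(\psi-\psi_1)^2dt$. Hence $\nu=\nu_1$ and $h=h_1$. For $j=2$, the left side then equals

$$2\Big(\frac1{4\varepsilon}-\frac1{6\varepsilon}\Big)>0,$$

a contradiction.

Finally, by (3.2), the difference quotient of the optimal distribution functions is $-w_\tau(\varphi_{\mu_\tau}-\varphi)/\tau$. Here $w_\tau\to w>0$ uniformly on $J$, so this quotient does not converge either. ∎
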